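\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sb}{\bar\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Down-sampling under correlated noise]{Sensitivity-preserving down-sampling with an optimal number of sensors under correlated noise}
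\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A reduced experiment can replace a large one if it has nearly the same Fisher Information Matrix (FIM). Hellmuth, Klingenberg and Li approximate the FIM of $K$ parameters by sampling pairs of sensors. Their guarantee requires at least $K^2/\eps^2$ pairs for relative accuracy $\eps$, and under correlated noise it concerns a signed sum that need not be the FIM of the reduced experiment. We prove the same conclusions for the actual FIM of an experiment with $d+O(K/\eps^2)$ sensors, where $d$ is the effective dimension of the correlated part of the noise. Spectral sparsification gives $O((d+K)/\eps^2)$ for this task; in our bound $d$ has coefficient one at every accuracy. The design is drawn by an adaptive random procedure that is unbiased for the noise precision matrix. Every unbiased procedure needs $d$ sensors on average, and for $K^{-1/2}\le\eps\le1/2$ some problems require $d+\Omega(K/\eps^2)$ sensors by any method. The result also removes the logarithm from the bound of Li and Schild for approximating Schur complements by graph minors.
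\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} inverse problems, experimental design, Fisher Information Matrix, correlated noise, spectral sparsification, Schur complement}
\end{quote}

\section{Introduction}

Consider the recovery of a parameter $p\in\rr^K$ from measurements
\[
y(\xi)=\mathcal F(\xi,p)+\eta(\xi),\qquad \xi\in\Xi .
\]
Here $\Xi$ is a set of $N$ candidate experiments, which we call sensors, and $\eta\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$. Fix a nominal parameter $p_\ast$, and let $G\in\rr^{N\times K}$ have rows $g_\xi^\top$, where $g_\xi=\nabla_p\mathcal F(\xi,p_\ast)$. The Fisher Information Matrices (FIMs) of the full experiment, and of a subset $\Xi_c$ observed with noise covariance $\Gamma_c\succ0$, are
\begin{equation}\label{eq:fim}
\I=G^\top\Gamma^{-1}G\qquad\text{and}\qquad \I_c=G_c^\top\Gamma_c^{-1}G_c ,
\end{equation}
where $G_c$ consists of the rows in $\Xi_c$. In the linearized model their inverses are the covariances of the two least-squares reconstructions.

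Hellmuth, Klingenberg and Li \cite{HKL} proposed to select $\Xi_c$ at random so that $\I_c\approx\I$. They expand $\I$ as a sum over pairs of sensors and apply importance sampling. Their main theorem gives a sample size at which the smallest eigenvalue and the condition number are preserved to relative accuracy $\eps$. This size is at least $K^2/\eps^2$, and it grows with the square of the condition number of $\I$. Moreover, when the noise is correlated, the sampled matrix that takes the place of $\Gamma_c^{-1}$ is in general indefinite. The sampled sum can then be accurate although the selected sensors miss most of the information about some parameter direction. This leaves the following question.
\begin{center}
\emph{How many sensors are needed for the reduced experiment itself to have a FIM close to $\I$?}
\end{center}

A reduced experiment makes up for lost sensors by measuring more accurately at the remaining ones. We use a standard description of this for correlated noise \cite{Fedorov,Liu,PHM}; see \cite{AC} for a discussion of weighting in this setting. Write $\Gamma=\Sigma+\Lambda$, where the diagonal matrix $\Lambda\succ0$ describes independent reading errors and $\Sigma\succeq0$ describes a correlated error common to all readings. Every $\Gamma\succ0$ has such a splitting. Averaging $w_\xi$ readings at $\xi$ divides $\Lambda_{\xi\xi}$ by $w_\xi$ and does not change $\Sigma$. For $\Sigma=0$ this is the reweighting of \cite{HKL}. We show that
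\begin{equation}\label{eq:answer}
d+O(K/\eps^2)\quad\text{sensors},\qquad d=\tr(\Sigma\Gamma^{-1}),
\end{equation}
always suffice for $(1-\eps)\I\preceq\I_c\preceq(1+\eps)\I$, and we prove a matching lower bound for $K^{-1/2}\le\eps\le1/2$.

For uncorrelated noise the answer is known. Leverage score sampling needs $O(K\log K/\eps^2)$ sensors \cite{SS}, the method of Batson, Spielman and Srivastava needs $O(K/\eps^2)$ \cite{BSS}, and the worst case is of order $\min\{K^2,K/\eps^2\}$ \cite{Bartel}. These results, like later ones based on discrepancy, descent or variational arguments \cite{RR,LWZ,EJ,Friedland,Vaughn}, concern sums that are linear in the weights. Under correlated noise $\I_c$ is not linear in the weights. It is, however, a Schur complement of the joint information matrix of $p$ and the correlated error, which is affine in the weights and has effective dimension at most $K+d$. Applying the row selection theorem of Cohen, Nelson and Woodruff \cite{CNW} to the joint matrix gives $O((d+K)/\eps^2)$ sensors. This is the best general bound we know from earlier work. For the related scalar objective of ridge regression, coresets of size $O(d/\eps)$ are known \cite{KW}. In \eqref{eq:answer} the cost of the correlation does not depend on the accuracy.

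The closest method to ours is that of Li and Schild \cite{LS} for graphs. They delete, contract and reweight edges so that the inverse Laplacian is a martingale, and obtain a minor with $O(K\log K/\eps^2)$ edges that approximates the Schur complement on $K$ terminals. Similar martingales appear in \cite{BG,DW}, and an unbiasedness identity for inverses of principal submatrices under determinantal sampling is proved in \cite{MDK}. We use this kind of martingale for an arbitrary covariance, and steer it with the barrier potential of \cite{BSS,ALO} so that no logarithm is lost. A determinant identity then controls the number of sensors.

Section~\ref{sec:prep} recalls the theorem of \cite{HKL} and states the concentration result we need. Section~\ref{sec:program} contains the sampling procedure, the main result (Theorem~\ref{thm:main}) and the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:appl} treats locally interacting noise and electrical networks, and Section~\ref{sec:disc} lists what remains open. Two proofs are given in the appendices.

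\section{Technical preparations}\label{sec:prep}

Throughout, $\|\cdot\|$ is the spectral norm, $\one$ is the all-ones vector, and $\eps,\delta\in(0,1)$. We write $\lambda_{\min}^\Xi$ and $c_\inv^\Xi$ for the smallest eigenvalue and the inverse condition number of $\I$. The same quantities for its approximation are $\lambda_{\min}^c$ and $c_\inv^c$.

\subsection{Sketching by independent pairs}

Put
\[
\mathsf Y_{\xi,\theta}=\tfrac12(\Gamma^{-1})_{\xi\theta}\,(g_\xi g_\theta^\top+g_\theta g_\xi^\top),\qquad
\mathsf S=\sum_{\xi,\theta}\|\mathsf Y_{\xi,\theta}\|_F ,
\]
so that $\I=\sum_{\xi,\theta}\mathsf Y_{\xi,\theta}$. With its tolerance written as $\eps\lambda_{\min}^\Xi$, the theorem we improve reads as follows.

\begin{theorem}[{\cite[Theorem 3]{HKL}}]\label{thm:HKL}
Let $\I\succ0$ and $\beta\in(0,1]$. Draw $c$ independent pairs $(\xi_j,\theta_j)$ from a distribution with $\pi(\xi,\theta)\ge\beta\|\mathsf Y_{\xi,\theta}\|_F/\mathsf S$, where
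\begin{equation}\label{eq:old}
c\ge\Big(\frac{\mathsf S}{\lambda_{\min}^\Xi}\Big)^2\,\frac{\big(1+\sqrt{2\beta^{-1}\log(1/\delta)}\big)^2}{\beta\eps^2}.
\end{equation}
With probability at least $1-\delta$, the matrix $\sum_j\mathsf Y_{\xi_j,\theta_j}/(c\,\pi(\xi_j,\theta_j))$ satisfies
\begin{equation}\label{eq:concl}
\lambda_{\min}^c\ge(1-\eps)\lambda_{\min}^\Xi\qquad\text{and}\qquad c_\inv^c\ge\frac{1-\eps}{1+\eps}\,c_\inv^\Xi .
\end{equation}
\end{theorem}

The sampled matrix has the form $G^\top PG$ with $P$ sparse and $\E P=\Gamma^{-1}$. A pair with $\xi\ne\theta$ adds two off-diagonal entries to $P$ and nothing to its diagonal, which is why $P$ can be indefinite.

Since $|\tr\mathsf Y_{\xi,\theta}|\le\|\mathsf Y_{\xi,\theta}\|_F$, we have $\mathsf S\ge\tr\I\ge K\lambda_{\min}^\Xi$. Hence \eqref{eq:old} forces
\begin{equation}\label{eq:oldlower}
c\ge K^2\big(1+2\log(1/\delta)\big)/\eps^2 .
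\end{equation}
If all $\mathsf Y_{\xi,\theta}$ are known and an indefinite $P$ is acceptable, Carath\'eodory's theorem already reproduces $\I$ exactly with $K(K+1)/2$ pairs. The difficulty lies in requiring $P$ to be the precision matrix of the reduced experiment.

\subsection{Adaptive sampling with a barrier}

Let $\kappa=\eps^2/(32K)$. For a symmetric matrix $A\in\rr^{K\times K}$ and $u>\|A-\Id\|$, put $R_\pm=(u\,\Id\mp(A-\Id))^{-1}$. Define
\begin{equation}\label{eq:psi}
\Psi(A)=\min_{u>\|A-\Id\|}\big\{u+\kappa\tr(R_++R_-)\big\},\qquad
Q(A)=\kappa(R_+^2+R_-^2)+\frac{\eps}{8K}(R_++R_-),
\end{equation}
where $Q(A)$ is evaluated at the minimizer. The minimizer exists and is unique, because the function of $u$ is strictly convex and tends to infinity at both ends of its domain. The potential $\Psi$ is the barrier of \cite{BSS} in the regularized form of \cite{ALO}, which is also used in \cite{LWZ}. For the rest of the paper,
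\begin{equation}\label{eq:m}
m=\Big\lceil 1100\,\frac{K+\log(1/\delta)}{\eps^2}\Big\rceil .
\end{equation}

\begin{theorem}\label{thm:walk}
Consider a random sequence $(A_k,n_k)$ with $A_0=\Id$ and an integer $n_0\ge m$, which stops when $n_k=m$. Suppose that each step has the following form.
\begin{enumerate}[label=(\roman*)]
\item There are $n_k$ vectors $z_j\in\rr^K$, determined by the past, with $\sum_jz_jz_j^\top\preceq2A_k$.
\item Among them, a vector $z$ minimizing $z^\top Q(A_k)z$ is chosen, and $A_{k+1}=A_k+\sigma zz^\top$ with a uniform sign $\sigma$ independent of the past.
\item The number $n_{k+1}\in\{n_k-1,n_k\}$ is determined by the past and by $\sigma$. It equals $n_k-1$ for at least one of the two signs.
\end{enumerate}
Then, with probability at least $1-\delta$, we have $\|A_k-\Id\|\le\eps$ for all $k$.
\end{theorem}

The proof is in Appendix~\ref{app:walk}. Its second-order estimate is of the kind used in \cite{RR,LWZ}. The feature we need is that the vectors may change arbitrarily between steps, so $A_k$ does not have to be a weighted sum of fixed matrices.

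\section{The down-sampling program}\label{sec:program}

We start from the full experiment and change one weight at a time. We first describe the effect of one such change and then combine it with Theorem~\ref{thm:walk}.

\subsection{Setup and single-sensor updates}

\begin{assumption}\label{ass}
The matrix $G$ has rank $K$. A splitting $\Gamma=\Sigma+\Lambda$ is fixed, with $\Sigma\succeq0$ and $\Lambda\succ0$ diagonal.
\end{assumption}

The rank condition is the assumption of \cite{HKL}. The splitting does not restrict $\Gamma$, since $\Lambda=\lambda_{\min}(\Gamma)\Id$ is always admissible.

A \emph{design} is a vector $w\in[0,\infty)^\Xi$. Its sensors and its noise covariance are
\begin{equation}\label{eq:design}
\Xi_c=\{\xi:w_\xi>0\},\qquad
\Gamma_c=\Sigma|_{\Xi_c\times\Xi_c}+\diag\big(\Lambda_{\xi\xi}/w_\xi\big)_{\xi\in\Xi_c}\succ0 .
\end{equation}
Let $P_w\in\rr^{N\times N}$ be $\Gamma_c^{-1}$ padded with zeros. The FIM \eqref{eq:fim} of the design is $\I(w)=G^\top P_wG$, and $\I(\one)=\I$.

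We allow at most $r$ readings per sensor, where $r>1$ can be chosen freely, and put
\[
\Sb=\Sigma+\Lambda/r\succ0,\qquad d=\tr(\Sigma\Gamma^{-1}),\qquad d_r=\tr(\Sb\Gamma^{-1})=d+\frac{N-d}{r}.
\]
Note that $d\le\rank\Sigma$, and that $d_r\le d+1$ when $r\ge N$. For $w\in[0,r]^\Xi$ let $t_\xi=\Lambda_{\xi\xi}(1/w_\xi-1/r)\in[0,\infty]$. Then $\Gamma_c$ is the restriction of $\Sb+\diag(t)$ to $\Xi_c$. We call a sensor \emph{removed} if $w_\xi=0$, \emph{saturated} if $w_\xi=r$, and \emph{open} otherwise.

\begin{lemma}\label{lem:update}
Let $w\in[0,r]^\Xi$.
\begin{enumerate}[label=(\alph*)]
\item For each $\xi$ there are a number $s_\xi>0$, a vector $h_\xi\in\rr^N$ and a matrix $P^\circ_\xi$, none of which depends on $w_\xi$, such that
\[
P_w=P_\xi^\circ+x_\xi h_\xi h_\xi^\top\quad\text{and}\quad P_we_\xi=x_\xi h_\xi,\qquad\text{where }x_\xi=\frac1{s_\xi+t_\xi}.
\]
As $w_\xi$ runs from $0$ to $r$, the number $x_\xi$ increases continuously from $0$ to $1/s_\xi$.
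\item Let $\rho_\xi=\min\{x_\xi,\,1/s_\xi-x_\xi\}$. Then $\sum_{\xi\ \mathrm{open}}\rho_\xi h_\xi h_\xi^\top\preceq2P_w$.
\item The matrix $H_w=\Sb^{1/2}P_w\Sb^{1/2}$ satisfies $0\preceq H_w\preceq\Id$. The multiplicity of its eigenvalue $1$ is at least the number of saturated sensors.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P_\xi^\circ$ be the padded precision matrix of the design with $w_\xi$ replaced by $0$. Put
\[
h_\xi=e_\xi-P_\xi^\circ\Sb e_\xi,\qquad s_\xi=\Sb_{\xi\xi}-e_\xi^\top\Sb P_\xi^\circ\Sb e_\xi .
\]
The number $s_\xi$ is a Schur complement of the positive definite covariance obtained with $w_\xi=r$, so it is positive. The first identity is the block inversion formula. The second follows because row and column $\xi$ of $P^\circ_\xi$ vanish, so that $h_\xi^\top e_\xi=1$.

(b) For an open sensor,
\[
\rho_\xi=x_\xi\min\Big\{1,\frac{t_\xi}{s_\xi}\Big\}=\frac{x_\xi t_\xi}{\max\{s_\xi,t_\xi\}}\le2t_\xi x_\xi^2 .
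\]
Let $T$ be diagonal with entries $t_\xi$ on $\Xi_c$ and zero elsewhere. By (a),
\[
\sum_{\xi\ \mathrm{open}}\rho_\xi h_\xi h_\xi^\top\preceq2P_wTP_w\preceq2P_w(\Sb+T)P_w=2P_w .
\]

(c) By (a), $P_w$ is nondecreasing in each weight. Raising all weights to $r$ gives $P_w\preceq\Sb^{-1}$. Removing all open sensors leaves the padded inverse of the principal submatrix of $\Sb$ on the saturated sensors. The corresponding matrix $H$ is an orthogonal projector whose rank is the number of those sensors, and $H\preceq H_w\preceq\Id$.
\end{proof}

\subsection{Experimental design through adaptive sampling}

By Lemma~\ref{lem:update}(a), the precision matrix is affine in $x_\xi$ when the other weights are fixed. Replacing $x_\xi$ by $x_\xi\pm\rho_\xi$ with a fair sign therefore preserves its mean. Both values lie in $[0,1/s_\xi]$, and at least one of them removes or saturates the sensor. Algorithm~\ref{alg} repeats this move.

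\begin{algorithm}[H]
\caption{Down-sampling under correlated noise}\label{alg}
\begin{flushleft}
\textbf{Input:} $G$, $\Sigma$, $\Lambda$, a bound $r>1$, and $\eps,\delta\in(0,1)$.\\
\textbf{Output:} a design $w\in[0,r]^\Xi$.
\end{flushleft}
\begin{algorithmic}[1]
\State $w\gets\one$.
\While{more than $m$ sensors are open}
\State Set $A=\I^{-1/2}\I(w)\I^{-1/2}$, and $z_\xi=\sqrt{\rho_\xi}\,\I^{-1/2}G^\top h_\xi$ for each open $\xi$.
\State Choose the first open $\xi$ that minimizes $z_\xi^\top Q(A)z_\xi$.
\State Draw a uniform sign $\sigma$, and change $w_\xi$ so that $x_\xi$ becomes $x_\xi+\sigma\rho_\xi$.
\EndWhile
\State \Return $w$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $r>1$, and let $m$ be given by \eqref{eq:m}. Algorithm~\ref{alg} stops after at most $2N$ steps on average. Its output has the following properties.
\begin{enumerate}[label=(\alph*)]
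\item With probability at least $1-\delta$,
\begin{equation}\label{eq:two}
(1-\eps)\,\I\preceq G_c^\top\Gamma_c^{-1}G_c\preceq(1+\eps)\,\I .
\end{equation}
In particular, \eqref{eq:concl} then holds for the FIM of the reduced experiment.
\item The precision matrix is unbiased: $\E P_w=\Gamma^{-1}$.
\item All but at most $m$ weights equal $0$ or $r$. The number of weights equal to $r$ is stochastically dominated by a sum of independent Bernoulli variables with total mean $d_r$. In particular,
\[
\E|\Xi_c|\le d+\frac{N-d}{r}+m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $N\le m$, the output is $w=\one$ and all claims hold. Assume $N>m$. Each step closes an open sensor with conditional probability at least $1/2$, and closed sensors are never changed. This gives the bound on the number of steps.

(a) A step changes $P_w$ by $\sigma\rho_\xi h_\xi h_\xi^\top$, and hence changes $A$ by $\sigma z_\xi z_\xi^\top$. Lemma~\ref{lem:update}(b) gives $\sum_{\xi\ \mathrm{open}}z_\xi z_\xi^\top\preceq2A$. Theorem~\ref{thm:walk}, with $n_k$ the number of open sensors, now yields \eqref{eq:two}. Comparing the extreme eigenvalues in \eqref{eq:two} gives \eqref{eq:concl}.

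(b) The matrices $P_w$ form a martingale that starts at $\Gamma^{-1}$. It is bounded by Lemma~\ref{lem:update}(c), so its final mean is $\Gamma^{-1}$.

(c) The first claim is the stopping rule. For the second, consider the polynomial
\[
\chi_w(\zeta)=\det\big(\Id+(\zeta-1)H_w\big)=\prod_{j=1}^N(1-\ell_j+\ell_j\zeta),
\]
where $\ell_j\in[0,1]$ are the eigenvalues of $H_w$. It is the generating function of the law $\mu_w$ of a sum of independent Bernoulli variables with means $\ell_j$.

A step changes $H_w$ by $\sigma$ times a rank-one matrix, and a determinant is affine along a rank-one direction. Each coefficient of $\chi_w$ is therefore a martingale with values in $[0,1]$. It follows that $\E\mu_w=\mu_\one$ for the output $w$. Let $\nu$ be its number of saturated sensors. By Lemma~\ref{lem:update}(c), $\mu_w$ is supported on $[\nu,\infty)$. Thus, for every $k$,
\[
\PP(\nu\ge k)\le\E\,\mu_w([k,\infty))=\mu_\one([k,\infty)).
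\]
The mean of $\mu_\one$ is $\tr H_\one=d_r$. Finally, $|\Xi_c|\le\nu+m$.
\end{proof}

By (c) and Bernstein's inequality, $|\Xi_c|\le m+d_r+\sqrt{2d_r\log(1/\delta)}+\log(1/\delta)$ with probability at least $1-\delta$. Repeating the algorithm removes both this fluctuation and the possibility of failure, at the cost of unbiasedness.

\begin{corollary}\label{cor:size}
Take $\delta=1/4$ in \eqref{eq:m}. For every integer $c$ with $d+m<c\le N$, there is a design that satisfies \eqref{eq:two} and
\[
|\Xi_c|\le c,\qquad \max_\xi w_\xi\le\frac{N-d}{c-d-m},\qquad \sum_\xi w_\xi\le\frac{c}{c-d-m}\,N .
\]
It is found in at most four runs of Algorithm~\ref{alg} on average. In particular, $\lfloor d\rfloor+1+m=d+O(K/\eps^2)$ sensors always suffice.
\end{corollary}

\begin{proof}
Choose $r=(N-d)/(c-d-m)>1$, so that $d_r=c-m$ is an integer. If a sum of independent Bernoulli variables has an integer mean, then this mean is a median \cite{JS}. Hence $\PP(|\Xi_c|\le c)\ge1/2$. This event and \eqref{eq:two} hold together with probability at least $1/4$, and both can be checked. The total weight is then at most $cr$. For the last claim take $c=\lfloor d\rfloor+1+m$, or use the full design if this number exceeds $N$.
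\end{proof}

\begin{remark}[Comparison with Theorem~\ref{thm:HKL}]
By \eqref{eq:oldlower}, $m$ is at most an absolute constant times $1/K$ times the sample size \eqref{eq:old}. It does not depend on the conditioning of $\I$ or on cancellation among the $\mathsf Y_{\xi,\theta}$. The term $d$ has no counterpart in \eqref{eq:old} and can be the larger quantity. However, if $d$ exceeds the $2c$ sensors used in Theorem~\ref{thm:HKL}, then no unbiased design \eqref{eq:design} of that size exists, by Theorem~\ref{thm:lower}(a) below.
\end{remark}

\begin{example}
Let $\Lambda=\Id$, so that $d=\sum_j\lambda_j(\Sigma)/(1+\lambda_j(\Sigma))$. A calibration error with $D$ unknown modes has $d\le D$, however large its variance is. A smooth background field with $\lambda_j(\Sigma)\le Nj^{-a}$ for a fixed $a>1$ has $d=O(N^{1/a})$.
\end{example}

\subsection{Practical considerations}

A weight can be read as an exposure time. It can also be realized by averaging $\lceil w_\xi\rceil$ readings and adding independent noise to reach the variance in \eqref{eq:design}. For $c\ge2(d+m)$, the total exposure in Corollary~\ref{cor:size} is at most twice that of the full experiment. Since $\Gamma_c$ is the true covariance of the reduced data, \eqref{eq:two} also controls the reconstruction. In the linearized model, the generalized least-squares estimator from these data is unbiased, and its covariance lies between $\I^{-1}/(1+\eps)$ and $\I^{-1}/(1-\eps)$.

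The quantities in Algorithm~\ref{alg} can be read off the current precision matrix:
\[
x_\xi=(P_w)_{\xi\xi},\qquad h_\xi=P_we_\xi/x_\xi,\qquad s_\xi=1/x_\xi-t_\xi .
\]
If $P_w$ and $G^\top P_w$ are maintained by rank-one updates, a step takes $O(N^2+NK^2)$ arithmetic operations, one $K\times K$ eigendecomposition and one scalar convex minimization.

\subsection{Limits of down-sampling}

The next theorem shows that the coefficient of $d$ cannot be lowered, and that the two terms of \eqref{eq:answer} can be needed at the same time. Its last part shows that Carath\'eodory's bound, which caps the number of sensors at $K(K+1)/2$ for uncorrelated noise, has no analogue in terms of $K$ and $d$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\Sigma$ and $\Lambda$, a random design with $\E P_w=\Gamma^{-1}$ has $\E|\Xi_c|\ge d$. If its weights are at most $r$, then $\E|\Xi_c|\ge d_r$.
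\item Let $K\ge4$ and $D\ge0$ be integers. There is a problem with $\I=\Id$, $\mathsf S=K$ and $d\le D$ such that, for $K^{-1/2}\le\eps\le1/2$, every design whose FIM satisfies \eqref{eq:concl} has
\[
|\Xi_c|\ge D+1+\frac{K}{8\eps^2}.
\]
\item For every $N\ge3$ there are a problem with $K=3$ and $d\le1$, and an $\eps>0$, such that every design satisfying \eqref{eq:two} uses all $N$ sensors.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), on every problem the expected size in Theorem~\ref{thm:main} is within $m$ of the best possible among unbiased designs with the same $r$. In (b), the sample size \eqref{eq:old} does not depend on $D$. So Theorem~\ref{thm:HKL}, with its sample size, does not extend from the signed sum to the FIM of a design.

\section{Application to structured noise and to networks}\label{sec:appl}

\subsection{Locally interacting noise}

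Short-range correlations can make $d$ of order $N$ when $\Lambda$ has to be diagonal. If these correlations belong to the noise that is drawn afresh at each reading, they can be placed in $\Lambda$ instead. The design then selects small groups of sensors.

\begin{corollary}\label{cor:local}
Let $\rank G=K$ and $\Gamma=\Sigma+\Lambda$ with $\Sigma\succeq0$. Suppose that $\Lambda^{-1}=B^\top B$, where each row of $B$ has at most $k$ nonzero entries, and put $d=\tr(\Sigma\Gamma^{-1})$. There is a random matrix $P\succeq0$ with $\E P=\Gamma^{-1}$, supported on at most $k(d+1+m)$ sensors on average, such that $(1-\eps)\I\preceq G^\top PG\preceq(1+\eps)\I$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
We have $B^\top(\Id+B\Sigma B^\top)^{-1}B=(\Id+\Lambda^{-1}\Sigma)^{-1}\Lambda^{-1}=\Gamma^{-1}$. Thus the problem with sensitivity matrix $BG$ and noise covariance $B\Sigma B^\top+\Id$ has the same $\I$ and the same $d$. Apply Theorem~\ref{thm:main} to it, with $r$ larger than the number of rows of $B$, and set $P=B^\top P_wB$.
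\end{proof}

This design can also be realized. For each selected row $b^\top$ of $B$, one records $b^\top y$ in separate readings. Their fresh noise has variance $b^\top\Lambda b\le1$, because $B\Lambda B^\top$ is an orthogonal projector, and independent noise can be added to make the variance equal to $1$.

If $W=\Lambda^{-1}$ is diagonally dominant, one can take $k=2$, because
\[
W=\sum_{\xi<\theta}|W_{\xi\theta}|\,v_{\xi\theta}v_{\xi\theta}^\top+\sum_\xi\Big(W_{\xi\xi}-\sum_{\theta\ne\xi}|W_{\xi\theta}|\Big)e_\xi e_\xi^\top,\qquad v_{\xi\theta}=e_\xi+\operatorname{sgn}(W_{\xi\theta})e_\theta .
\]
All three correlated noise models used for Schr\"odinger potential reconstruction in \cite{HKL} have diagonally dominant precision matrices. For them $O(K/\eps^2)$ pairs suffice, as already follows from \cite{BSS} and this decomposition. Corollary~\ref{cor:local} shows that an arbitrary persistent error $\Sigma$ can be added to these models at the cost of $d$ further pairs.

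\subsection{Electrical networks}

Take a connected graph with conductances $a_e>0$ and terminals $0,1,\dots,K$. For edge weights $w_e\in[0,\infty]$ and $x\in\rr^K$, put
\[
\mathcal E_w(x)=\min_v\sum_{e=\{i,j\}}w_ea_e(v_i-v_j)^2,\qquad\text{with }\infty\cdot0=0,
\]
where $v$ ranges over potentials with terminal values $(0,x)$. This is the quadratic form of the Schur complement of the Laplacian on the terminals. Weight $0$ deletes an edge and weight $\infty$ contracts it. The following statement improves the $O(K\log K/\eps^2)$ edges of \cite{LS}.

\begin{corollary}
There is a reweighted minor $w$ with $O(K/\eps^2)$ edges such that $(1-\eps)\mathcal E_\one\le\mathcal E_w\le(1+\eps)\mathcal E_\one$.
\end{corollary}

\begin{proof}
Let the sensors be the edges. Let $G$ consist of the columns of the signed incidence matrix for the terminals $1,\dots,K$, and $L$ of the columns for the $n$ nonterminals. Connectivity gives $\rank G=K$. Take $\Lambda=\diag(1/a_e)$ and $\Sigma=rLL^\top$. For finite $w$, the Woodbury formula gives
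\[
x^\top\I(w)x=\min_{y\in\rr^n}\Big\{\sum_ew_ea_e(Gx+Ly)_e^2+\|y\|_2^2/r\Big\}.
\]
Truncating a potential does not increase its energy, so $\mathcal E_w(x)$ has a minimizer bounded by $\|x\|_\infty$. Hence $0\le x^\top\I(w)x-\mathcal E_w(x)\le n\|x\|_\infty^2/r$, uniformly in $w$.

Theorem~\ref{thm:main} with $\delta=1/2$ gives a design $w^{(r)}$ that satisfies \eqref{eq:two} and has at most $m$ entries outside $\{0,r\}$. Let $r\to\infty$ along a sequence on which $w^{(r)}$ converges entrywise in $[0,\infty]$ to some $w$. Then $w$ has at most $m$ entries in $(0,\infty)$. Passing to a limit of bounded minimizers shows $\mathcal E_w(x)\le\liminf\mathcal E_{w^{(r)}}(x)<\infty$. A minimizer for $w$ is constant across contracted edges, and using it as a competitor shows $\limsup\mathcal E_{w^{(r)}}(x)\le\mathcal E_w(x)$. So \eqref{eq:two} passes to the limit.
\end{proof}

\section{Discussion}\label{sec:disc}

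The conclusions of the main theorem of \cite{HKL} can be achieved by an actual reduced experiment with $d+O(K/\eps^2)$ sensors. For $K^{-1/2}\le\eps\le1/2$ this is optimal in the worst case, up to the constant in the second term. For smaller $\eps$, Theorem~\ref{thm:lower}(c) shows that the worst-case number of sensors is unbounded even for fixed $K$ and bounded $d$. We do not know its order of growth.

Our method has two costs. First, it reads all of $G$ and $\Gamma$, whereas Theorem~\ref{thm:HKL} only needs samples from an approximate importance distribution and the corresponding terms. It would be useful to implement the choice of sensor in Algorithm~\ref{alg} with such limited access. Second, the constant in \eqref{eq:m} is large, and we have not optimized it. The uncorrelated example of \cite{HKL} has $K=9$ and $c_\inv^\Xi\approx8\cdot10^{-4}$. At $\delta=0.1$, the bound \eqref{eq:old} asks for more than $10^7\eps^{-2}$ samples, while $m\approx1.2\cdot10^4\eps^{-2}$. Both exceed the $841$ sensors of that example, and we have not tested the algorithm numerically.

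As in \cite{HKL}, the design depends on the nominal parameter. The bound \eqref{eq:two} depends on $G$ only through its column space, so one can treat $J$ nominal parameters at once by using a basis of the sum of their column spaces. This needs $d+O(JK/\eps^2)$ sensors, with the term $d$ counted once.

\appendix

\section{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

From \eqref{eq:psi} we have $\Psi(A)>\|A-\Id\|$ and $\Psi(\Id)=2\sqrt{2K\kappa}=\eps/2$. At the minimizing $u$, the first-order condition and the Cauchy--Schwarz inequality give
\[
\kappa\tr(R_+^2+R_-^2)=1,\qquad \tr(R_++R_-)\le\sqrt{2K/\kappa}=8K/\eps .
\]
Thus $Q(A)\succ0$ and $\tr Q(A)\le2$.

\medskip\noindent\emph{One step.}
Consider a state $(A,n)$ with $n>m$ and $\Psi(A)\le\eps$. Then $A\preceq2\,\Id$, so $\sum_jz_j^\top Q(A)z_j\le4\tr Q(A)\le8$. For the chosen vector $z$ put
\[
a_\pm=\kappa\,z^\top R_\pm^2z,\qquad q_\pm=z^\top R_\pm z,\qquad a=a_++a_-,\qquad q=q_++q_- .
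\]
The choice of $z$ gives $a+\frac{\eps}{8K}q\le\frac8n$. Using $n\ge1100K/\eps^2$ for the second bound and the arithmetic-geometric mean inequality for the third, we get
\begin{equation}\label{eq:aq}
a\le\frac8n,\qquad q\le\frac{64K}{\eps n}<0.06,\qquad aq\le\frac{128K}{\eps n^2}.
\end{equation}
Since $q_\pm<1$, the same $u$ is admissible for $A+\sigma zz^\top$, for either sign. The Sherman--Morrison formula gives
\[
\Psi(A+\sigma zz^\top)-\Psi(A)\le\frac{\sigma a_+}{1-\sigma q_+}-\frac{\sigma a_-}{1+\sigma q_-}=\sigma b+v,
\]
where
\[
b=\frac{a_+}{1-q_+^2}-\frac{a_-}{1-q_-^2},\qquad v=\frac{a_+q_+}{1-q_+^2}+\frac{a_-q_-}{1-q_-^2}.
\]
By \eqref{eq:aq} we have $(1-q^2)^{-1}\le1.004$, and therefore
\begin{equation}\label{eq:bv}
|b|\le\frac{8.04}{n},\qquad v\le\frac{129K}{\eps n^2}.
\end{equation}

\medskip\noindent\emph{A supermartingale.}
For $n\ge m$ let $f(n)=\frac\eps4(1-m/n)\in[0,\eps/4]$. For $n>m$, the increment $\Delta=f(n)-f(n-1)=\frac{\eps m}{4n(n-1)}$ satisfies
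\begin{equation}\label{eq:Delta}
\frac{\eps m}{4n^2}\le\Delta\le\frac1{4n}.
\end{equation}
Put $\gamma=4\log(1/\delta)/\eps$ and $M_k=\exp\big(\gamma(\Psi(A_k)+f(n_k))\big)$. In a state as above, let $\sigma_0$ be a sign that lowers $n$. The other sign does not raise $n$. Since $\cosh x\le e^{x^2/2}$,
\begin{align*}
\E\Big[\frac{M_{k+1}}{M_k}\,\Big|\,\text{past}\Big]
&\le\tfrac12e^{\gamma(\sigma_0b+v-\Delta)}+\tfrac12e^{\gamma(-\sigma_0b+v)}
=e^{\gamma(v-\Delta/2)}\cosh\big(\gamma(\sigma_0b-\Delta/2)\big)\\
&\le\exp\Big(\gamma\Big[v-\frac\Delta2+\frac\gamma2\Big(|b|+\frac\Delta2\Big)^2\Big]\Big).
\end{align*}
By \eqref{eq:bv} and \eqref{eq:Delta}, $\frac12(|b|+\Delta/2)^2\le34/n^2$. The square bracket is therefore at most
\[
\frac1{\eps n^2}\Big(129K+136\log(1/\delta)-\frac{\eps^2m}{8}\Big),
\]
which is negative by \eqref{eq:m}.

So $M_k$, stopped when $n_k=m$ or when $\Psi(A_k)$ first exceeds $\eps$, is a nonnegative supermartingale. It starts at a value of at most $e^{3\gamma\eps/4}$, and it exceeds $e^{\gamma\eps}$ if $\Psi(A_k)>\eps$. By the maximal inequality, this happens with probability at most $e^{-\gamma\eps/4}=\delta$. Outside this event, $\|A_k-\Id\|<\Psi(A_k)\le\eps$ for all $k$. \qed

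\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\emph{Part (a).}
Since $\Sigma|_{\Xi_c\times\Xi_c}\preceq\Gamma_c$, we have $\tr(\Sigma P_w)\le|\Xi_c|$. Taking expectations gives $d\le\E|\Xi_c|$. If all weights are at most $r$, the same argument applies with $\Sb$ in place of $\Sigma$.

\medskip\noindent\emph{Part (b).}
Take $\Lambda=\Id$ and two groups of sensors with independent noise. The first group has $D+1$ sensors, each with $g_\xi=\one/\sqrt{K(D+1)}\in\rr^K$. On this group let $\Sigma=4((D+1)\Id-\one\one^\top)$. The second group has $\Sigma=0$ and one sensor for each pair $i<j$ in $\{1,\dots,K\}$, with $g_\xi=(e_i-e_j)/\sqrt K$. Thus $d\le\rank\Sigma=D$.

On the first group, $\Gamma^{-1}=(\Id+4\one\one^\top)/(4D+5)$. Its entries are positive and sum to $D+1$. This group therefore contributes $\one\one^\top/K$ to $\I$ and $1$ to $\mathsf S$. The second group contributes $\Id-\one\one^\top/K$ and $K-1$. Hence $\I=\Id$ and $\mathsf S=K$.

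For any design, $\I(w)=(\alpha\one\one^\top+\mathcal L)/K$. Here $\alpha\ge0$ comes from the first group and is an eigenvalue of $\I(w)$, and $\mathcal L$ is the weighted graph Laplacian given by the second group. If a sensor of the first group is missing, then the restriction of $\Sigma$ to the remaining ones is at least $4\,\Id$. This gives $\alpha\le1/4$, contrary to \eqref{eq:concl}. All $D+1$ sensors are therefore used.

For the second group we follow the trace argument of Bartel \cite{Bartel}. Suppose it uses $n$ edges of total weight $\omega$. Then $\tr\mathcal L=2\omega$. The Cauchy--Schwarz inequality, applied separately to the diagonal and the off-diagonal entries, gives
\[
\|\mathcal L\|_F^2\ge\frac{4\omega^2}{K}+\frac{2\omega^2}{n}.
\]
By \eqref{eq:concl}, the $K-1$ eigenvalues of $\mathcal L$ on $\one^\perp$ lie in $[(1-\eps)s,(1+\eps)s]$ for some $s>0$. Each of them satisfies $\lambda^2\le2s\lambda-(1-\eps^2)s^2$. Summing and then maximizing over $s$ gives
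\[
\|\mathcal L\|_F^2\le\frac{4\omega^2}{(K-1)(1-\eps^2)}.
\]
Combining the two bounds, and using $K\eps^2\ge1$, $\eps\le1/2$ and $K\ge4$, we obtain
\[
n\ge\frac{K(K-1)(1-\eps^2)}{2(1+(K-1)\eps^2)}\ge\frac{3(K-1)}{16\eps^2}\ge\frac{K}{8\eps^2}.
\]

\medskip\noindent\emph{Part (c).}
Choose $N$ distinct unit vectors $u_\xi\in\rr^2$ and let $g_\xi=(1,u_\xi)\in\rr^3$, so that $G$ has rank $3$. Let $C$ have zero diagonal and entries $C_{\xi\theta}=(1-u_\xi^\top u_\theta)^{-1}$ for $\xi\ne\theta$. For small $\tau>0$ put
\[
\Sigma=\tau(\|C\|\Id+C),\qquad\Lambda=(1-\tau\|C\|)\Id,\qquad\eps=\tau^2 .
\]
Below, implied constants depend only on the vectors $u_\xi$. We have $d=O(\tau)$, so $d\le1$ for small $\tau$.

Let $w$ satisfy \eqref{eq:two}. Put $\varphi_\xi=1/(\Gamma_c)_{\xi\xi}$ on $\Xi_c$ and $\varphi_\xi=0$ elsewhere, and let $\Phi=\diag(\varphi)$. The full design has $\varphi=\one$. The Cauchy--Schwarz inequality gives $\varphi_\xi\le\one^\top\Gamma_c^{-1}\one=\I(w)_{11}=O(1)$. Therefore, uniformly in $w$,
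\[
P_w=\Phi^{1/2}\big(\Id+\tau\Phi^{1/2}C\Phi^{1/2}\big)^{-1}\Phi^{1/2}=\Phi-\tau\Phi C\Phi+O(\tau^2).
\]
Let $Z=\diag(1,-1,-1)$. Then $g_\xi^\top Zg_\theta=1-u_\xi^\top u_\theta$, which vanishes for $\xi=\theta$. Hence
\[
\I(w)_{11}=\sum_\xi\varphi_\xi+O(\tau),\qquad
\tr(Z\I(w))=-\tau\sum_{\xi\ne\theta}\varphi_\xi\varphi_\theta+O(\tau^2).
\]
By \eqref{eq:two}, $\|\I(w)-\I\|=O(\tau^2)$. Comparison with the full design gives
\[
\sum_\xi\varphi_\xi=N+O(\tau),\qquad\sum_{\xi\ne\theta}\varphi_\xi\varphi_\theta=N(N-1)+O(\tau).
\]
It follows that $\sum_\xi\varphi_\xi^2=N+O(\tau)$, and so $\sum_\xi(\varphi_\xi-1)^2=O(\tau)$. For small $\tau$, no $\varphi_\xi$ can vanish. \qed

\begin{thebibliography}{99}

\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{Proc.\ STOC}, 2015.

\bibitem{AC} A.~Attia and E.~Constantinescu. Optimal experimental design for inverse problems in the presence of observation correlations. arXiv:2007.14476.

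\bibitem{Bartel} F.~Bartel. Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities. arXiv:2608.25886.

\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J.\ Comput.}, 41(6):1704--1721, 2012.

\bibitem{BG} G.~Bravo-Hermsdorff and L.~M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. In \emph{Proc.\ NeurIPS}, 2019.

\bibitem{CNW} M.~B. Cohen, J.~Nelson and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{Proc.\ ICALP}, 2016. arXiv:1507.02268.

\bibitem{DW} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J.\ Mach.\ Learn.\ Res.}, 19, 2018.

\bibitem{EJ} E.~Ezeunala and H.~Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266.

\bibitem{Fedorov} V.~V. Fedorov. Design of spatial experiments: model fitting and prediction. In \emph{Handbook of Statistics}, vol.~13. Elsevier, 1996.

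\bibitem{Friedland} O.~Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

\bibitem{HKL} K.~Hellmuth, C.~Klingenberg and Q.~Li. Local sensitivity-preserving random data down-sampling for experimental design. arXiv:2409.15906.

\bibitem{JS} K.~Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann.\ Math.\ Statist.}, 39:1191--1195, 1968.

\bibitem{KW} P.~Kacham and D.~P. Woodruff. Optimal deterministic coresets for ridge regression. In \emph{Proc.\ AISTATS}, 2020.

\bibitem{LWZ} L.~C. Lau, R.~Wang and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

\bibitem{LS} H.~Li and A.~Schild. Spectral subspace sparsification. In \emph{Proc.\ FOCS}, 2018.

\bibitem{Liu} S.~Liu, S.~P. Chepuri, M.~Fardad, E.~Masazade, G.~Leus and P.~K. Varshney. Sensor selection for estimation with correlated measurement noise. \emph{IEEE Trans.\ Signal Process.}, 64, 2016. arXiv:1508.03690.

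\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{Proc.\ AISTATS}, 2020.

\bibitem{PHM} A.~P\'azman, M.~Hainy and W.~G. M\"uller. A convex approach to optimum design of experiments with correlated observations. arXiv:2103.02989.

\bibitem{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{Proc.\ SODA}, 2020.

\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J.\ Comput.}, 40(6):1913--1926, 2011.

\bibitem{Vaughn} T.~Vaughn. Linear-size spectral sparsification by sign descent. arXiv:2611.27907.

\end{thebibliography}

\end{document}
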